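\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\id}{\mathds{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\vl}{\mathrm{vl}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The entropy gap in online LLM watermark detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a large language model (LLM) bounds the e-power of any test for an unbiased watermark in its output. We determine how closely an online detector with no access to the model can approach this bound, when the watermark and the e-process are optimized jointly. If the number of tokens to be read is fixed in advance, the gap is at most logarithmic. We show that online reading forces a gap of square-root order, and we find the exact minimax constants. For a vocabulary of size $K$, the gap is asymptotically $\sqrt{T\log K}$ at a geometric reading length with mean $T$, a special case of a general hazard-rate formula. It is $\sqrt{2T\log 2\log K}$ at the worst stopping time before a known horizon $T$, and the constant doubles when there is no horizon. The lower bounds hold even if the generator plans the entire text. They are attained by e-processes that use one pivotal statistic per token, without any assumption on the model.
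\end{abstract}

\section{Introduction}

A watermark makes the output of an LLM dependent on a secret key. It is unbiased if the distribution of the output is unchanged, as with the Gumbel-max watermark of \citet{aar}. A detector holds the key, but usually neither the model nor the prompt, and it tests whether the text and the key are independent.

\citet{swz} studied this test in an online setting, where evidence is recorded by an e-process and reading may end at any token. They showed that the e-power available from a token is at most the entropy of its next-token prediction (NTP) vector, whichever watermark is used. Their e-processes for the Gumbel-max watermark can fall short of the entropy by a constant per token, and they left open how far the bound can be achieved.

We ask how much of the entropy must be lost \emph{because the detection is online}. The difficulty lies with the generator. If it knows that exactly $T$ tokens will be read, it can treat them as one large token, and the loss is $O(\log T)$. With an online detector it does not know which prefix will be examined, so one text must carry nearly optimal evidence at many lengths at once.

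Earlier optimality results address other questions. For a fixed length and level, \citet{huang23} and \citet{he26} characterize optimal Type II errors. The logarithmic loss at a fixed length is in essence the strong functional representation lemma of \citet{leg}, sharpened by \citet{li26}. For watermarks that act on one token at a time, \citet{li25} derive optimal score functions, and \citet{lat} shows that the Gumbel-max watermark is nearly optimal for iid NTP vectors. \citet{huang26} find the optimal growth rate when the NTP vectors are close to a known anchor distribution. Further anytime-valid detectors are given by \citet{luo} and \citet{ma}. To our knowledge, even the order of the loss caused by an unknown reading length has not been determined before.

We call the difference between the surprisal of a prefix and the logarithm of its e-value the \emph{entropy gap}. Write $\kappa=\log 2\log K$. Our results concern the best watermark and detector, evaluated at the worst model.
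\begin{enumerate}
\item Suppose that $\lceil T\xi\rceil$ tokens are read, where $\xi$ has density $\rho$ and survival function $G$. The minimax loss of e-power is
$$(1+o(1))\sqrt{T\log K}\int_0^\infty\sqrt{\rho(x)G(x)}\,\d x.$$
\item If reading can end at any stopping time up to $T$, the minimax loss is $\sqrt{2\kappa T}+O(\log T)$.
\item One watermark and one e-process keep the gap below $\sqrt{8\kappa t}+O(\log t)$ at all times $t$, for every model. The constant $8$ cannot be reduced.
\end{enumerate}

The reason for the square root is as follows. To bet nearly the whole surprisal, the detector must know approximately how much surprisal has accumulated. It can learn this only from the text and the key, and each nat of this description costs one nat of evidence. Following the surprisal to accuracy $d$ over $T$ tokens takes of order $(T\log K)/d$ nats, and the two losses balance when $d$ is of order $\sqrt{T\log K}$.

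Several classical ideas enter the proofs. Results 2 and 3 adapt the covering and packing of Lipschitz functions by \citet{kt}. Result 1 rests on a pair of identities for a discrete version of the lines of \citet{ham}; see also \citet{ad}. The watermarks are obtained from the second moment method for percolation on trees \citep{lyons} and the coupling theorem of \citet{strassen}, which \citet{huang23} used for watermarks of fixed length. The least favorable models are the memories with stuck cells of \citet{kuz}; \citet{con} study such memories at a fixed length when the number of stuck cells is unknown.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:gap} defines the entropy gap. Section \ref{sec:construct} constructs the watermarks and e-processes. Section \ref{sec:minimax} states the minimax results, and Section \ref{sec:conc} discusses their limitations. All proofs are in the Appendix.

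\section{Preliminaries}\label{sec:pre}

\subsection{Problem setting and notations}

The vocabulary is $\mathcal W=\{1,\dots,K\}$, with $K\ge2$ fixed. Logarithms are natural, $L=\log K$, and $\kappa=L\log2$. A \emph{text} is an element $w$ of $\Omega=\mathcal W^{\N}$, and $w^t=(w_1,\dots,w_t)$. A \emph{model} is any probability measure $P$ on $\Omega$; the prompt is part of the model. We write $P(w^t)$ for the probability of a prefix. The \emph{surprisal} of a random text $W$ is
$$A_t=-\log P(W^t),\qquad A_0=0,$$
called the empirical entropy by \citet{cgz}. If $W$ has law $P$, then $\E[A_t]$ is the sum of the expected entropies of the first $t$ NTP vectors.

A \emph{lattice path} is a finite or infinite sequence $(a_0,a_1,\dots)$ with $a_0=0$ and increments in $\{0,1\}$. Its steps are called \emph{flat} and \emph{up} accordingly. Paths are compared pointwise. Monotonicity is always non-strict, and $0^0=1$.

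\subsection{E-values and e-processes}

An e-variable is a nonnegative statistic with mean at most $1$ under the null hypothesis. Its expected logarithm under an alternative is its \emph{e-power}. A process $M$ is an e-process if its value at every stopping time is an e-variable, and then rejecting when $M_t\ge1/\alpha$ gives a test of level $\alpha$; see \citet{rw}.

A \emph{calibrator} is a decreasing probability density on $[0,1]$ \citep{vw}. Suppose that the pivotal statistics $Y_1,Y_2,\dots$ are iid uniform under the null hypothesis. The e-processes of \citet{swz} are the martingales
\begin{equation}\label{eq:product}
M_t=\prod_{s=1}^t f_s(1-Y_s),
\end{equation}
in which $f_s$ is a calibrator determined by $Y_1,\dots,Y_{s-1}$.

\section{A mathematical formulation of the entropy gap}\label{sec:gap}

\subsection{Designs and the entropy bound}

A \emph{design} consists of three objects.
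\begin{enumerate}[(a)]
\item The law $\mu$ of a key $\zeta$, which takes values in a standard Borel space $\mathcal Z$.
\item An unbiased watermark: for each model $P$, a joint law $\q^P$ of $(W,\zeta)$ with marginals $P$ and $\mu$.
\item A detector: measurable functions $M_t:\mathcal W^t\times\mathcal Z\to[0,\infty)$ such that
\begin{equation}\label{eq:valid}
\int M_t(w^t,z)\,\mu(\d z)\le1\qquad\mbox{for all $t\in\N$ and $w^t\in\mathcal W^t$.}
\end{equation}
\end{enumerate}
Neither $\mu$ nor the detector depends on $P$. The generator samples from the conditional law of $W$ given $\zeta$, so it may use the whole model and the whole key.

The null hypothesis is that the text has an arbitrary law and is independent of the key. Every e-process for this hypothesis satisfies \eqref{eq:valid}. Our lower bounds need only \eqref{eq:valid}, whereas our upper bounds use e-processes of the form \eqref{eq:product}.

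The \emph{entropy gap} at time $t$ is
$$D_t=A_t-\log M_t(W^t,\zeta).$$
We write $\E^P$ for expectation under $\q^P$. The bound of \citet[Section 3.3]{swz} takes the following form for sequences.

\begin{proposition}\label{prop:bound}
For every design, model and $t\in\N$, we have $\E^P[e^{-D_t}]\le1$. In particular, $\E^P[D_t]\ge0$ and $\E^P[(D_t)_-]\le1$.
\end{proposition}

Thus $\E^P[D_t]$ is the amount by which the e-power falls short of the entropy. A detector that knew $P$ could have $D_t=0$ for all $t$: it would rerun the Gumbel-max sampler and report $1/P(W^t)$ if the prefix is reproduced, and $0$ otherwise. In contrast, when the NTP vectors are uniform, the Gumbel-max pivots are iid with density $Ky^{K-1}$. Every detector based on them then has $\E^P[D_t]\ge(1-1/K)t$.

\subsection{Frozen models}

For an infinite lattice path $a$ and a text $x$, the \emph{frozen model} $P^{a,x}$ has independent tokens. Token $t$ is uniform on $\mathcal W$ if step $t$ of $a$ is up, and it equals $x_t$ if that step is flat. On the support of this model, $A_t=La_t$.

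The next lemma is the source of all our lower bounds. It shows that whatever the text and the key reveal about $a$ is charged to the gap.

\begin{lemma}\label{lem:charge}
Fix $\mu$ and a detector. Let a random lattice path $a$, a text $X$ with iid uniform tokens, and a key $\zeta$ with law $\mu$ be independent. Let $W$ be any random text that lies almost surely in the support of $P^{a,X}$, and put $D_t=La_t-\log M_t(W^t,\zeta)$. If a measurable $\phi\ge0$ satisfies $\E[\phi(a,w^t,z)]\le1$ for every fixed $(w^t,z)$, then
$$\E\left[e^{-D_t}\phi(a,W^t,\zeta)\right]\le1.$$
\end{lemma}

\section{E-processes that track the surprisal}\label{sec:construct}

\subsection{From codes to e-processes}

In this section the key is a family $\zeta=(U_v)$ of independent uniform variables on $[0,1]$, indexed by the nonempty finite words $v$. This idealizes a keyed hash of the entire prefix. The pivotal statistics $Y_t=U_{W^t}$ are iid uniform under the null hypothesis.

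We round the surprisal down to a lattice path by setting
\begin{equation}\label{eq:round}
a_0=0,\qquad a_t=\min\{a_{t-1}+1,\lfloor A_t/L\rfloor\}.
\end{equation}
A \emph{profile} is an increasing real sequence $b=(b_t)_{t\ge0}$ with $b_0=0$. It specifies how much evidence the detector tries to collect by each time. A \emph{code} consists of
\begin{enumerate}[(a)]
\item a probability measure $\nu$ on profiles, under which each $b_t$ takes finitely many values;
\item a map from infinite lattice paths $a$ to profiles $b=b(a)$, such that $b_t\le La_t$ and each $b_t$ is a function of finitely many coordinates of $a$.
\end{enumerate}
The map may look ahead. With $\nu_t(b)=\nu\{b':b'_s=b_s\mbox{ for }s\le t\}$, the \emph{cost} of the code is
$$C_t(a)=La_t-b_t(a)+\log\frac1{\nu_t(b(a))}.$$

For $x\ge0$, let $g_x(p)=e^x\id_{\{p\le e^{-x}\}}$. This calibrator bets that the token lies in a green list of density $e^{-x}$, in the terminology of \citet{kir}. For $k\in\N$ and $y\ge0$, let $\varphi_k(y)$ be the solution $x\ge0$ of
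$$x+2\log(1+x)=(y-2k)_+.$$
The function $\varphi_k$ lowers a profile by a small safety margin. Define
\begin{equation}\label{eq:M}
M^\nu_t=\sum_{k=1}^\infty2^{-k}\int\prod_{s=1}^t g_{\varphi_k(b_s)-\varphi_k(b_{s-1})}(1-Y_s)\,\nu(\d b).
\end{equation}

\begin{theorem}\label{th:code}
For every code, $M^\nu$ is an e-process of the form \eqref{eq:product}. There is an unbiased watermark such that, for every model $P$, the gap of $M^\nu$ satisfies $\q^P$-almost surely
$$D_t\le C_t(a)+5\log(t+1)+\Xi\qquad\mbox{for all }t\in\N.$$
Here $a$ is given by \eqref{eq:round}, and $\Xi\ge0$ is a random variable with $\E^P[\Xi]\le3L+6$.
\end{theorem}

It remains to find good codes, which is a deterministic problem. For one fixed length $T$, let $b$ jump from $0$ to $La_T$ at time $T$, and let $\nu$ be uniform on the $T+1$ possible profiles. Then $C_T=\log(T+1)$, which recovers the logarithmic gap.

\subsection{Block codes}

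To control the gap at all times, we spend one bit per block of tokens. The bit says whether the profile rises on that block.

\begin{proposition}\label{prop:block}
\begin{enumerate}[(i)]
\item For each $T\in\N$, there is a code with $C_t(a)\le\sqrt{2\kappa T}+L+3$ for all $a$ and $t\le T$.
\item There is a code with $C_t(a)\le\sqrt{8\kappa t}+L+2$ for all $a$ and $t\in\N$.
\end{enumerate}
\end{proposition}

The blocks shrink linearly in (i) and grow linearly in (ii).

\subsection{Area codes}

At a random reading length, what matters is the area between the path and the profile. Let $\mathcal B(\ell,y)$ be the set of lattice paths $u=(u_0,\dots,u_\ell)$ with $u_\ell=y$, and write $|u|=\sum_su_s$. A \emph{peak} is an up step followed by a flat step, and a \emph{valley} is a flat step followed by an up step. Their numbers are $\pk(u)$ and $\vl(u)$.

\begin{lemma}\label{lem:corner}
Let $q\in[0,1)$. With all paths taken in $\mathcal B(\ell,y)$, the following hold.
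\begin{enumerate}[(i)]
\item For each $u$, $\ \sum_{v\le u}q^{\pk(v)}(1-q)^{|u|-|v|}=1$.
\item For each $v$, $\ \sum_{u\ge v}q^{\vl(u)}(1-q)^{|u|-|v|}=1$.
\item The sums $\sum_uq^{\pk(u)}$ and $\sum_uq^{\vl(u)}$ have a common value $Z\le(1+\sqrt q)^\ell$. If $\ell=2y$, then $Z\ge(1+\sqrt q)^\ell/(\ell+1)$.
\end{enumerate}
\end{lemma}

Identity (i) yields a code with the same guarantee for every path, stated next. Identity (ii) will yield a least favorable distribution of paths. The two bounds match because they involve the same $Z$.

\begin{proposition}\label{prop:area}
For $\ell\in\N$ and $\lambda\ge0$, there is a probability measure $\eta$ on lattice paths of length $\ell$ with the following property. For every such path $u$, there is a lattice path $v\le u$ with $v_\ell=u_\ell$ and
$$\log\frac1{\eta(v)}+\lambda(|u|-|v|)\le\ell\sqrt\lambda+6\log(\ell+1).$$
\end{proposition}

\section{Minimax power guarantees}\label{sec:minimax}

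We first suppose that the designer knows the distribution of the reading length, but not its value.

\begin{assumption}\label{assm}
The reading length is $\tau=\lceil T\xi\rceil$, where $\xi>0$ is independent of $(W,\zeta)$ and $\E[\sqrt\xi]<\infty$. The variable $\xi$ has a bounded density $\rho$ that is continuous almost everywhere.
\end{assumption}

Let $G(x)=\Pr(\xi>x)$. Infima below are over all designs, and suprema over $P$ are over all models.

\begin{theorem}\label{th:random}
Under Assumption \ref{assm},
$$\lim_{T\to\infty}\frac{\inf\sup_P\E^P[D_\tau]}{\sqrt{T\log K}}=\int_0^\infty\sqrt{\rho(x)G(x)}\,\d x.$$
\end{theorem}

The integral is at most $\sqrt2\,\E[\sqrt\xi]$ by the Cauchy--Schwarz inequality. It equals $1$ for a standard exponential $\xi$ and $2/3$ for a standard uniform $\xi$. In terms of the hazard rate $h=\rho/G$, it is $\E[\int_0^\xi\sqrt{h(x)}\,\d x]$. Informally, each token that is read costs $\sqrt{p\log K}$ nats, where $p$ is the conditional probability that reading ends there.

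Next, the decision to stop may depend on the data. Let $\mathcal T_T$ be the set of stopping times with values in $\{1,\dots,T\}$ for the filtration generated by $(W^t,\zeta)$.

\begin{theorem}\label{th:horizon}
\begin{enumerate}[(i)]
\item For each $T$, there is a design such that, for every model $P$,
$$\E^P\Big[\max_{t\le T}D_t\Big]\le\sqrt{2\kappa T}+5\log(T+1)+4L+9.$$
\item If $\sqrt{2\kappa T}\ge L+1$, then for every design there is a frozen model $P$ with
$$\q^P\Big(\max_{t\le T}D_t>\sqrt{2\kappa T}-2\log T-L-3\Big)\ge1-\frac1T.$$
\end{enumerate}
In particular, $\inf\sup_P\sup_{\sigma\in\mathcal T_T}\E^P[D_\sigma]=\sqrt{2\kappa T}+O(\log T)$.
\end{theorem}

Finally, not knowing the horizon costs a factor of exactly two.

\begin{theorem}\label{th:anytime}
\begin{enumerate}[(i)]
\item There is a design such that, for every model $P$, $\q^P$-almost surely,
$$D_t\le\sqrt{8\kappa t}+5\log(t+1)+L+2+\Xi\qquad\mbox{for all }t\in\N,$$
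with $\Xi$ as in Theorem \ref{th:code}.
\item For every design there is a frozen model $P$ with
$$\limsup_{t\to\infty}\frac{D_t}{\sqrt{8\kappa t}}\ge1\qquad\mbox{$\q^P$-almost surely.}$$
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:bound} and the Borel--Cantelli lemma, $D_t\ge-2\log t$ for all large $t$. The design in (i) therefore has $(\log M_t-A_t)/t\to0$ almost surely. It attains the growth rate of a detector that knows the model, with no condition of stationarity, mixing or nondegeneracy.

\begin{remark}
The square-root order is not caused by degenerate NTP vectors. For $K\ge3$, replace each frozen token $X_t$ by a uniformly chosen pair of distinct tokens, and let the model be uniform on that pair. Then $A_t=t\log2+a_t\log(K/2)$, and a given prefix lies in the support with probability $(2/K)^{t-a_t}$. The proofs apply in the same way and give all three lower bounds with $\log(K/2)$ in place of $\log K$. These NTP vectors are deterministic with entries at most $1/2$, so they satisfy Assumption 2 of \citet{swz}.
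\end{remark}

\begin{remark}
Reporting p-values does not avoid the gap. If $p_t$ is a valid p-value at each fixed length $t$, then $M_t=\min\{1/p_t,K^t\}/(1+Lt)$ satisfies \eqref{eq:valid}. On frozen models, $D_t\le(A_t+\log p_t)_++\log(1+Lt)$. Hence the lower bounds hold for $(A_t+\log p_t)_+$ with the same leading constants.
\end{remark}

\section{Conclusion}\label{sec:conc}

An e-process that does not know the model can attain the entropy bound to first order. Online reading forces a second-order loss of square-root size, and Theorems \ref{th:random}--\ref{th:anytime} give its exact constant under three ways of ending the test.

These are information-theoretic results. Our generator comes from an existence theorem, and we give no efficient sampler for it. The key depends on the entire prefix, so the construction is not robust to edits. Requiring efficiency or robustness leaves the lower bounds intact, but may make them unattainable. One constant also remains open. For an unknown deterministic length, Theorems \ref{th:random} and \ref{th:horizon} show that $\inf\sup_P\max_{t\le T}\E^P[D_t]$ has order $\sqrt{T\log K}$, but they do not identify its leading term.

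\newpage
\begin{center}
{\bf\large Appendix: Proofs}
\end{center}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
We have $e^{-D_t}=P(W^t)M_t(W^t,\zeta)\le\sum_{w^t}P(w^t)M_t(w^t,\zeta)$, and the sum has mean at most $1$ by \eqref{eq:valid}. The other statements follow from Jensen's inequality and $x_-\le e^{-x}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
Given $(a,\zeta)$, a fixed word $w^t$ satisfies $P^{a,X}(w^t)>0$ with probability $K^{a_t-t}$. Bounding the term for $W^t$ by the sum over all such words gives
\begin{align*}
\E\left[e^{-D_t}\phi(a,W^t,\zeta)\right]
&\le\sum_{w^t}\E\left[\id_{\{P^{a,X}(w^t)>0\}}K^{-a_t}M_t(w^t,\zeta)\phi(a,w^t,\zeta)\right]\\
&=K^{-t}\sum_{w^t}\E\left[M_t(w^t,\zeta)\phi(a,w^t,\zeta)\right]\le1.
\end{align*}
In the last step we average first over $a$ and then over $\zeta$.
\end{proof}

We use the following case of \citet[Theorem 11]{strassen}. Let $P'$ and $\mu'$ be Borel measures of the same finite mass $\delta$ on two compact metric spaces. Let $\mathcal R$ be a closed subset of the product, and put $\mathcal R[S]=\{z:(w,z)\in\mathcal R\mbox{ for some }w\in S\}$. If $P'(S)\le\mu'(\mathcal R[S])+\varepsilon$ for all closed $S$, then some measure with marginals $P'$ and $\mu'$ gives $\mathcal R$ mass at least $\delta-\varepsilon$. (The condition for open sets follows from that for closed sets by inner regularity.)

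\begin{proof}[Proof of Theorem \ref{th:code}]
We have $M^\nu_0=1$, and $M^\nu_t>0$ because the products in \eqref{eq:M} equal $1$ for large $k$. The ratio $M^\nu_t/M^\nu_{t-1}$ is an average of values $g_x(1-Y_t)$, with weights determined by $Y_1,\dots,Y_{t-1}$. An average of calibrators is a calibrator, so $M^\nu$ has the form \eqref{eq:product}.

Fix a model $P$. For a text $w$, let $b(w)$ be the profile assigned to its path \eqref{eq:round}, with $A_t=\infty$ if $P(w^t)=0$. Then $P(w^t)\le e^{-b_t(w)}$, and $b_t(w)$ depends on finitely many tokens. For $k\in\N$, write $c_t(w)=\varphi_k(b_t(w))$ and
$$\Lambda_n(w,\zeta)=\prod_{t=1}^ng_{c_t(w)-c_{t-1}(w)}(1-U_{w^t}),\qquad\mathcal R_k=\bigcap_{n\in\N}\{\Lambda_n>0\}.$$
The set $\mathcal R_k$ is closed in the compact metrizable space $\Omega\times\mathcal Z$.

\emph{Step 1: a percolation bound.} We show that, for closed $S\subseteq\Omega$ with $P(S)>0$,
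\begin{equation}\label{eq:perc}
\mu(\mathcal Z\setminus\mathcal R_k[S])\le e^{-2k}/P(S).
\end{equation}
Let $V_n=\int_S\Lambda_n(w,\zeta)P(\d w)$, which has mean $P(S)$ under $\mu$. Note that $\int_0^1g_xg_{x'}=e^{\min\{x,x'\}}\le e^x$. If the longest common prefix of $w^n$ and $(w')^n$ has length $s$, independence of the variables $U_v$ gives
$$\E^\mu[\Lambda_n(w,\zeta)\Lambda_n(w',\zeta)]\le e^{c_s(w)}=1+\sum_{t=1}^n\left(e^{c_t(w)}-e^{c_{t-1}(w)}\right)\id_{\{(w')^t=w^t\}}.$$
If $c_t=c_t(w)>0$, then $P(w^t)\le e^{-b_t}=e^{-2k-c_t}(1+c_t)^{-2}$. Hence
$$\sum_{t=1}^n(e^{c_t}-e^{c_{t-1}})P(w^t)\le e^{-2k}\sum_{t=1}^n\frac{c_t-c_{t-1}}{(1+c_t)^2}\le e^{-2k}\int_0^\infty\frac{\d x}{(1+x)^2}=e^{-2k}.$$
Integrating over $w',w\in S$ gives $\E^\mu[V_n^2]\le P(S)^2+e^{-2k}P(S)$. By Chebyshev's inequality, $\mu(V_n=0)\le e^{-2k}/P(S)$. The events $\{V_n=0\}$ increase with $n$. Outside their union, the sets $\{w\in S:\Lambda_n(w,\zeta)>0\}$ are nonempty, compact and decreasing, so $\zeta\in\mathcal R_k[S]$. This proves \eqref{eq:perc}.

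\emph{Step 2: the watermark.} We build $\q^P$ in stages $k=1,2,\dots$. Stage $k$ begins with residual measures $P'\le P$ and $\mu'\le\mu$ of a common mass $\delta$, initially $P$ and $\mu$. For closed $S$,
$$P'(S)\le\mu'(\mathcal R_k[S])+e^{-k}.$$
This is trivial if $P'(S)\le e^{-k}$. Otherwise $P(S)>e^{-k}$, and \eqref{eq:perc} gives $\mu'(\mathcal R_k[S])\ge\delta-e^{-k}$.

By Strassen's theorem, there is a coupling of $P'$ and $\mu'$ with mass at most $e^{-k}$ outside $\mathcal R_k$. Keep its restriction to $\mathcal R_k$, and pass the marginals of the remainder to the next stage. The residual masses tend to $0$, so the sum $\q^P$ of the kept parts has marginals exactly $P$ and $\mu$. Moreover, $N=\min\{k:(W,\zeta)\in\mathcal R_k\}$ satisfies $\q^P(N>k)\le e^{-k}$, so $\E^P[N]<5/3$.

\emph{Step 3: the gap.} Let $b=b(W)$. In \eqref{eq:M}, keep only $k=N$ and the profiles that agree with $b$ up to time $t$. This gives $M^\nu_t\ge2^{-N}\nu_t(b)e^{\varphi_N(b_t)}$. Since $\varphi_k(y)\ge y-2k-2\log(1+y)$ and $b_t\le Lt$,
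\begin{equation}\label{eq:almost}
D_t\le(A_t-La_t)+C_t(a)+2\log(t+1)+2L+3N.
\end{equation}
By induction, $a_t=\min_{0\le s\le t}\{\lfloor A_s/L\rfloor+t-s\}$. Also, $\E^P[e^{A_t-A_s}]\le\sum_{w^t}P(w^s)=K^{t-s}$. Therefore
$$\E^P[e^{A_t-La_t}]\le K\sum_{s=0}^tK^{s-t}\,\E^P[e^{A_t-A_s}]\le K(t+1).$$
Define $\Theta$ by $e^\Theta=\sum_{t\ge1}e^{A_t-La_t}/(K(t+1)^3)$. Then $\E^P[\Theta_+]\le\E^P[e^\Theta]\le1$, and $A_t-La_t\le L+3\log(t+1)+\Theta$ for all $t$. Together with \eqref{eq:almost}, this proves the theorem with $\Xi=3L+\Theta_++3N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Take integers $0=t_0<t_1<\cdots$, write $\ell_j=t_j-t_{j-1}$, and take widths $d_0,d_1,\ldots\ge0$ with
\begin{equation}\label{eq:width}
L\ell_j\le\min\{d_j,\,2d_j-d_{j-1}\}.
\end{equation}
We construct $b$ inductively so that $0\le La_t-b_t\le d_j$ on the block $t_{j-1}<t\le t_j$. If $La_{t_j}<b_{t_{j-1}}+d_j$, keep $b$ constant on the block; both inequalities are then clear. Otherwise set
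$$b_t=b_{t_{j-1}}+d_j-L(t_j-t),$$
which keeps $b$ increasing because $L\ell_j\le d_j$. From $a_t\ge a_{t_j}-(t_j-t)$ we get $La_t\ge b_t$. From $a_t\le a_{t_{j-1}}+t-t_{j-1}$ we get $La_t-b_t\le d_{j-1}+L\ell_j-d_j\le d_j$. Let $\nu$ choose between the two options by independent fair coins. Then $C_t\le d_j+j\log2$ on block $j$.

For (i), let $J=\lceil\sqrt{2\kappa T}/\log2\rceil$ and $d_j=L+(J+2-j)\log2$. Use $J$ blocks with $\ell_j=\lfloor d_{j+1}/L\rfloor$, and keep $b$ constant afterwards. Condition \eqref{eq:width} holds. Since $\ell_j\ge(J+1-j)\log2/L$, we have $t_J\ge J^2\log2/(2L)\ge T$. The cost up to time $T$ is at most $L+(J+2)\log2\le\sqrt{2\kappa T}+L+3$.

For (ii), let $d_j=L+j\log2$ and $\ell_j=\lfloor d_j/L\rfloor\ge j\log2/L$. Again \eqref{eq:width} holds. On block $j$ we have $t\ge(j-1)^2\log2/(2L)$, so $C_t\le L+2j\log2\le\sqrt{8\kappa t}+L+2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
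The set $\mathcal B(\ell,y)$ is closed under pointwise minima; let $v^0$ be its least element. Given $u$, mark each integer point $(s,h)$ with $v^0_s<h\le u_s$ independently with probability $q$. Let $V\le u$ be the least path with $V_s\ge h$ for all marked $(s,h)$.

We claim that $V=v$ if and only if no point above $v$ is marked and every peak $(s,v_s)$ is marked. Necessity holds because an unmarked peak could be lowered by one. For sufficiency, let $r<r'$ be consecutive elements of the set consisting of $0$, $\ell$ and the times of the peaks of $v$. For $r\le s\le r'$, we have $v_s=\max\{v_r,\,v_{r'}-(r'-s)\}$. Hence any path that dominates $v$ at its peaks dominates it everywhere, and the claim follows. Thus $\Pr(V=v)=q^{\pk(v)}(1-q)^{|u|-|v|}$, which proves (i).

The map $u_s\mapsto y-u_{\ell-s}$ reverses the order, preserves the area between paths, and exchanges peaks with valleys. This gives (ii) and the equality of the sums in (iii).

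A path with $k$ peaks is specified by the numbers of flat and up steps taken by the time of each peak. These are arbitrary sequences $0\le i_1<\dots<i_k<\ell-y$ and $1\le j_1<\dots<j_k\le y$. Therefore
$$Z=\sum_k\binom{\ell-y}k\binom ykq^k\le(1+\sqrt q)^{\ell-y}(1+\sqrt q)^y.$$
If $\ell=2y$, the Cauchy--Schwarz inequality gives $(1+\sqrt q)^\ell=\big(\sum_k\binom ykq^{k/2}\big)^2\le(y+1)Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}]
Let $n=\ell+1$ and $q=1-e^{-\lambda}\le\lambda$. Let $\gamma_y$ be the law on $\mathcal B(\ell,y)$ proportional to $q^{\pk(v)}$. For $u\in\mathcal B(\ell,y)$, Lemma \ref{lem:corner} gives
$$\sum_{v\le u}\gamma_y(v)e^{-\lambda(|u|-|v|)}=\frac1Z\ge e^{-\ell\sqrt\lambda}.$$
The area takes values in $\{0,\dots,n^2-1\}$. We can therefore choose $d=d(u)$ with
$$\gamma_y\{v\le u:|u|-|v|=d\}\ge p_d:=n^{-2}e^{\lambda d-\ell\sqrt\lambda}.$$
Call $(y,d)$ the type of $u$. At most $n^3$ types occur, and $p_d\le1$ for each of them.

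For each type, draw a list of $\lceil\ell/p_d\rceil\le n/p_d$ independent paths from $\gamma_y$. For a given $u$ of that type, the probability that the list contains no $v\le u$ with $|u|-|v|=d$ is at most $e^{-\ell}$. There are only $2^\ell$ paths, so some list serves every $u$ of that type. Fix such lists, and let $\eta$ choose a type uniformly and then an entry of its list uniformly. The path $v$ serving $u$ has $\eta(v)\ge p_d/n^4$, which is the stated bound.
\end{proof}

In the next two lower bounds, the random path $a$ has only up steps after a fixed time, so $P^{a,X}$ ranges over finitely many models. Given a design, we draw $a$ and $X$ independently, and then draw $(W,\zeta)$ from $\q^P$ with $P=P^{a,X}$. The key has law $\mu$ under every model, so the conditions of Lemma \ref{lem:charge} hold. A lower bound for this mixture holds for at least one of its models.

\begin{proof}[Proof of Theorem \ref{th:random}]
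Fix $H>0$ with $G(H)>0$. Let $\ell=2\lceil T^{3/4}\rceil$, $n=\ell+1$ and $m=\lfloor HT/\ell\rfloor$, so that $(m+1)\log n=o(\sqrt T)$. For $i\le m$, let $I_i=\{(i-1)\ell+1,\dots,i\ell\}$, and let $u^i_s=a_{(i-1)\ell+s}-a_{(i-1)\ell}$, $0\le s\le\ell$, be the corresponding piece of a lattice path $a$.

Write $\pi_t=\Pr(\tau=t)$ and $G_i=\Pr(\tau>i\ell)=G(i\ell/T)$. Let $\pi_i^+$ and $\pi_i^-$ be the maximum and minimum of $\pi_t$ on $I_i$. Since $T\pi_t$ is the average of $\rho$ over $((t-1)/T,t/T]$ and $\ell/T\to0$, dominated convergence gives
\begin{equation}\label{eq:riemann}
\lim_{T\to\infty}\frac\ell{\sqrt T}\sum_{i=1}^m\sqrt{\pi_i^+G_{i-1}}=\lim_{T\to\infty}\frac\ell{\sqrt T}\sum_{i=1}^m\sqrt{\pi_i^-G_i}=\int_0^H\sqrt{\rho G}.
\end{equation}

\emph{Upper bound.} Apply Proposition \ref{prop:area} to $u^i$ with $\lambda_i=L\pi_i^+/G_{i-1}$, obtaining $\eta_i$ and $v^i$. On $I_i$, let $b$ have the increments of $Lv^i$. Then $b_{i\ell}=La_{i\ell}$ for $i\le m$. After time $m\ell$, apply the code of Proposition \ref{prop:block}(ii) to the rest of the path. Let $\nu$ be the product of the corresponding measures.

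The term $\log(1/\eta_i(v^i))$ enters the bound on $C_t$ only for $t>(i-1)\ell$. Hence, for every $a$,
\begin{align*}
\sum_t\pi_tC_t(a)&\le\sum_{i=1}^mG_{i-1}\left(\log\frac1{\eta_i(v^i)}+\lambda_i(|u^i|-|v^i|)\right)+\E\left[\sqrt{8\kappa\tau}\,\id_{\{\tau>m\ell\}}\right]+L+2\\
&\le\ell\sqrt L\sum_{i=1}^m\sqrt{\pi_i^+G_{i-1}}+6m\log n+\E\left[\sqrt{8\kappa\tau}\,\id_{\{\tau>m\ell\}}\right]+L+2.
\end{align*}
Also $\E[\log(\tau+1)]=O(\log T)$. By Theorem \ref{th:code} and \eqref{eq:riemann}, the limit superior of the ratio in the theorem is at most
$$\int_0^H\sqrt{\rho G}+\sqrt{8\log2}\;\E\left[\sqrt\xi\,\id_{\{\xi>H\}}\right].$$
The last term vanishes as $H$ increases to $\sup\{x:G(x)>0\}$.

\emph{Lower bound.} Fix a design. Replacing $M_t$ by $(M_t+1)/2$ preserves \eqref{eq:valid} and increases $D_t$ by at most $\log2$. We may thus assume $M_t\ge1/2$, so that each $D_t$ is integrable.

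Now set $\lambda_i=L\pi_i^-/G_i$ and $q_i=1-e^{-\lambda_i}$. Let $u^1,\dots,u^m$ be independent elements of $\mathcal B(\ell,\ell/2)$ with $\Pr(u^i=u)=q_i^{\vl(u)}/Z_i$, where $Z_i$ is the normalizing constant. Let $a$ consist of these pieces followed by up steps. Define
$$\underline D_i=\min_{t\in I_i}D_t,\qquad S_i=\sum_{t\in I_i}(D_t-\underline D_i),\qquad\psi_i=\frac{Z_i}{n^2}\,e^{-\lambda_iS_i/L}.$$

Fix the text and the key, and regard $D_t=La_t-\log M_t$ as a function of $a$. The heights $a_{i\ell}=i\ell/2$ are deterministic, so $\psi_i$ is a function of $u^i$ alone. We claim that its mean is at most $1$. As $u^i$ varies, $\underline D_i$ takes at most $n^2$ values. For each such value $c$, the set of pieces with $\underline D_i\ge c$ is closed under pointwise minima, so it has a least element $v$. A piece $u$ with $\underline D_i=c$ satisfies $u\ge v$ and
$$S_i\ge\sum_{t\in I_i}\big(D_t(u)-D_t(v)\big)=L(|u|-|v|).$$
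By Lemma \ref{lem:corner}(ii), these pieces contribute at most $n^{-2}$ to the mean of $\psi_i$. Summing over $c$ proves the claim.

By independence of the pieces, Lemma \ref{lem:charge} applies to $\phi=\prod_{i<j}\psi_i$ at every $t\in I_j$. Summing over these $t$ gives $\E[e^{-\underline D_j}\phi]\le\ell$. The lemma also applies to $\prod_{i\le m}\psi_i$ at every $t>m\ell$. Jensen's inequality yields
$$\E[\underline D_j]\ge\sum_{i<j}\E[\log\psi_i]-\log\ell,\qquad\E[D_t]\ge\sum_{i\le m}\E[\log\psi_i]\quad(t>m\ell).$$
Since $\sum_{t\in I_j}\pi_tD_t\ge\pi_j^-S_j+\Pr(\tau\in I_j)\underline D_j$, we obtain
$$\E[D_\tau]\ge\sum_{i=1}^m\big(\pi_i^-\E[S_i]+G_i\E[\log\psi_i]\big)-\log\ell=\sum_{i=1}^mG_i\log\frac{Z_i}{n^2}-\log\ell.$$
The terms in $S_i$ cancel by the choice of $\lambda_i$.

Finally, $\lambda_i\le L\sup\rho/(TG(H))\to0$ uniformly in $i$. Lemma \ref{lem:corner}(iii) therefore gives $\log Z_i\ge(1-o(1))\ell\sqrt{\lambda_i}-\log n$, and so
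$$\E[D_\tau]\ge(1-o(1))\,\ell\sqrt L\sum_{i=1}^m\sqrt{\pi_i^-G_i}-(3m+1)\log n.$$
This bound does not depend on the design. Apply \eqref{eq:riemann}, and let $H$ increase as before.
\end{proof}

The remaining lower bounds use a packing argument.

\begin{lemma}\label{lem:pack}
In the setting of Lemma \ref{lem:charge}, let $0\le t_0<\dots<t_J$. Suppose that each block $(t_{j-1},t_j]$ of $a$ is entirely up or entirely flat, according to independent fair coins that are independent of $a_{t_0}$. Let real numbers $r_j$ and $s_j$ satisfy
$$r_j+s_j-(j-1)\log2<L(t_j-t_{j-1})\quad(j<J),\qquad r_J+s_J<(J-1)\log2.$$
Then $\Pr(D_{t_j}\le r_j\mbox{ for }1\le j\le J)\le\sum_{j=1}^Je^{-s_j}$.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be the event that $(i-1)\log2-s_i\le D_{t_i}\le r_i$ for $1\le i\le j$. Then $\Gamma_0$ is certain and $\Gamma_J$ is empty.

Fix the text, the key and $a_{t_0}$. For $j<J$, at most one value of the first $j$ coins is compatible with $\Gamma_j$. Indeed, two values that first differ at coin $i$ give values of $D_{t_i}$ that differ by $L(t_i-t_{i-1})$, which exceeds the length of the permitted interval. Hence Lemma \ref{lem:charge} applies at time $t_j$ with $\phi=2^{j-1}\id_{\Gamma_{j-1}}$, for each $j\le J$. By Markov's inequality,
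$$\Pr\big(\Gamma_{j-1}\cap\{D_{t_j}<(j-1)\log2-s_j\}\big)\le e^{-s_j}.$$
If $D_{t_j}\le r_j$ for all $j$, then one of these events occurs, namely at the first $j$ for which $\Gamma_j$ fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:horizon}]
Statement (i) follows from Theorem \ref{th:code} and Proposition \ref{prop:block}(i).

For (ii), let $J=\lfloor(\sqrt{2\kappa T}-L)/\log2\rfloor\ge1$, $t_0=0$ and $t_j-t_{j-1}=\lfloor(J-j)\log2/L\rfloor+1$. Then
$$J\le t_J\le\frac{J^2\log2}{2L}+J\le\frac{(J\log2+L)^2}{2\kappa}\le T.$$
Choose $a$ as in Lemma \ref{lem:pack}, with up steps after $t_J$. The lemma applies with $s_j=2\log T$ and $r_j=r:=(J-2)\log2-2\log T$. It gives $\Pr(\max_{t\le T}D_t\le r)\le J/T^2\le1/T$. Since $r\ge\sqrt{2\kappa T}-2\log T-L-3$, statement (ii) follows.

For the last statement, the upper bound is immediate from (i). For the lower bound, take a model with $\q^P(\max_{t\le T}D_t>r)\ge1-1/T$. Let $\sigma$ be the first $t\le T$ with $D_t>r$, or $T$ if there is none. For large $T$ we have $r>0$, and Proposition \ref{prop:bound} gives $\E^P[D_\sigma]\ge(1-1/T)r-1$.
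\end{proof}

\begin{proof}[Proof of Theorem \ref{th:anytime}]
Statement (i) follows from Theorem \ref{th:code} and Proposition \ref{prop:block}(ii).

For (ii), fix $0<c<c'<\sqrt{8\kappa}$ and $t_0\in\N$. Let $t_j$ be the least integer $t>t_{j-1}$ with
$$L(t-t_{j-1})>c'\sqrt t-(j-1)\log2.$$
We claim that $c'\sqrt{t_J}<(J-1)\log2$ for some $J$. If not, minimality gives
\begin{equation}\label{eq:rec}
L(t_j-t_{j-1})\le c'\sqrt{t_j}-(j-1)\log2+L\qquad\mbox{for all }j.
\end{equation}
In particular, $\sqrt{t_j}-\sqrt{t_{j-1}}\le c'/L+1$, so $\theta=\limsup_j\sqrt{t_j}/j$ is finite. Sum \eqref{eq:rec} over $j\le n$, divide by $n^2$, and take the limit superior. This gives $2L\theta^2-c'\theta+\log2\le0$, which is impossible because the discriminant $(c')^2-8\kappa$ is negative. The claim is proved.

Call $t_0<\dots<t_J$ an epoch. It satisfies the conditions of Lemma \ref{lem:pack} with $r_j=c\sqrt{t_j}$ and $s_j=(c'-c)\sqrt{t_j}$. The resulting bound is at most $\sum_{t>t_0}e^{-(c'-c)\sqrt t}$, which tends to $0$ as $t_0\to\infty$. We can therefore choose $c_n\uparrow\sqrt{8\kappa}$ and successive disjoint epochs, the $n$-th having $c=c_n$ and bound at most $2^{-n}$. Let $a$ follow independent fair coins on all their blocks and be flat elsewhere. Take $X$ and $\zeta$ as in Lemma \ref{lem:charge}.

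Let $B_n$ be the event that \emph{some} text in the support of $P^{a,X}$ has $D_{t_j}\le c_n\sqrt{t_j}$ at all the times $t_1,\dots,t_J$ of epoch $n$. This event is determined by $(a,X,\zeta)$ and involves finitely many prefixes. Apply Lemma \ref{lem:pack} with $W$ equal to the lexicographically first such text on $B_n$, and $W=X$ otherwise. This gives $\Pr(B_n)\le2^{-n}$.

By the Borel--Cantelli lemma and Fubini's theorem, there is a value $(a,x)$ such that, for $\mu$-almost every key, only finitely many $B_n$ occur. Let $P=P^{a,x}$. Under $\q^P$, the key has law $\mu$ and the text lies in the support of $P$. Hence, almost surely, every sufficiently late epoch $n$ contains a time $t$ with $D_t>c_n\sqrt t$. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aaronson(2023)]{aar} Aaronson, S. (2023). Watermarking of large language models. Talk at the Simons Institute for the Theory of Computing.
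\bibitem[Aldous and Diaconis(1995)]{ad} Aldous, D. and Diaconis, P. (1995). Hammersley's interacting particle process and longest increasing subsequences. \emph{Probability Theory and Related Fields}, 103:199--213.
\bibitem[Christ et~al.(2024)]{cgz} Christ, M., Gunn, S., and Zamir, O. (2024). Undetectable watermarks for language models. In \emph{Conference on Learning Theory}.
\bibitem[Con et~al.(2024)]{con} Con, R., Gabrys, R., and Yaakobi, E. (2024). One code fits all: Strong stuck-at codes for versatile memory encoding. arXiv:2403.19061.
\bibitem[Hammersley(1972)]{ham} Hammersley, J. M. (1972). A few seedlings of research. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1:345--394.
\bibitem[He et~al.(2026)]{he26} He, H., Liu, Y., Shen, Z., Wang, Z., Mao, Y., and Bu, Y. (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
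\bibitem[Huang et~al.(2023)]{huang23} Huang, B., Zhu, H., Zhu, B., Ramchandran, K., Jordan, M. I., Lee, J. D., and Jiao, J. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
\bibitem[Huang et~al.(2026)]{huang26} Huang, B., Xu, E., Ramchandran, K., Jiao, J., and Jordan, M. I. (2026). Towards anytime-valid statistical watermarking. arXiv:2602.17608.
\bibitem[Kirchenbauer et~al.(2023)]{kir} Kirchenbauer, J., Geiping, J., Wen, Y., Katz, J., Miers, I., and Goldstein, T. (2023). A watermark for large language models. In \emph{International Conference on Machine Learning}.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86.
\bibitem[Kuznetsov and Tsybakov(1974)]{kuz} Kuznetsov, A. V. and Tsybakov, B. S. (1974). Coding in a memory with defective cells. \emph{Problemy Peredachi Informatsii}, 10(2):52--60.
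\bibitem[Lattimore(2026)]{lat} Lattimore, T. (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.
\bibitem[Li(2026)]{li26} Li, C. T. (2026). The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.
\bibitem[Li and El~Gamal(2018)]{leg} Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11):6967--6978.
\bibitem[Li et~al.(2025)]{li25} Li, X., Ruan, F., Wang, H., Long, Q., and Su, W. J. (2025). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 53(1):322--351.
\bibitem[Luo et~al.(2026)]{luo} Luo, L., Mo, D., Xu, C., Li, T., Xie, J., Li, H., and Tang, N. (2026). Efficient online LLM watermark detection via Rao-Blackwellized e-processes. arXiv:2607.21958.
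\bibitem[Lyons(1992)]{lyons} Lyons, R. (1992). Random walks, capacity and percolation on trees. \emph{Annals of Probability}, 20(4):2043--2088.
\bibitem[Ma(2026)]{ma} Ma, L. (2026). Predictive likelihood ratios for language model watermark detection. arXiv:2609.15657.
\bibitem[Ramdas and Wang(2025)]{rw} Ramdas, A. and Wang, R. (2025). Hypothesis testing with e-values. \emph{Foundations and Trends in Statistics}, 1(1--2).
\bibitem[Strassen(1965)]{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36(2):423--439.
\bibitem[Su et~al.(2026)]{swz} Su, W., Wang, R., and Zhao, Z. (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.
\bibitem[Vovk and Wang(2021)]{vw} Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. \emph{Annals of Statistics}, 49(3):1736--1754.
\end{thebibliography}

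\end{document}
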